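# A Counting Proof of the Joint Partition Law for Product Centered Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The product centered Dirichlet process (PCDP) of Dombowsky and Dunson generates two dependent clusterings of one set of objects. Its main distributional result is a closed form for the joint law of the clusterings, originally obtained from the analytic theory of hierarchical normalized random measures. In this article, we prove the formula by a finite count. We record which earlier draw each draw of a Pólya urn copies. The probability that all copying stays within prescribed groups can then be read off from a rising factorial, and each term of the formula is a product of three such probabilities. The only fact used without proof is the moment formula of the finite Dirichlet distribution. The same construction gives the predictive rule and the expected Rand index of the PCDP in a few lines each.

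## 1 Introduction

When several kinds of data are recorded on the same objects, each kind, or *view*, may suggest its own clustering. A Bayesian analysis then requires a prior for several dependent partitions; see Lock and Dunson (2013) and Franzolini et al. (2023) for two approaches. This article concerns the prior of Dombowsky and Dunson (2025), in which one parameter moves the model between identical and independent partitions.

Their construction is based on the Dirichlet process (DP) of Ferguson (1973). For $\alpha>0$ and a probability measure $G$, the notation $F\sim\mathrm{DP}(\alpha,G)$ means that the masses $F(S_k)$ of every finite measurable partition are jointly Dirichlet with parameters $\alpha G(S_k)$. A sequence that is i.i.d. from $F$ given $F$ will be called a $\mathrm{DP}(\alpha,G)$ *sample*. The product centered Dirichlet process (PCDP) is the model

$$
\begin{aligned}
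Q_v&\sim \mathrm{DP}(\gamma_v,H_v) &&\text{independently for } v=1,2;\\
P\mid Q_1,Q_2&\sim \mathrm{DP}(\rho,Q_1\times Q_2);\\
\theta_i=(\theta_{1i},\theta_{2i})\mid P&\sim P &&\text{independently for } i\in[n]=\{1,\dots,n\}.
\end{aligned}\tag{1}
$$

The ties among $\theta_{v1},\dots,\theta_{vn}$ define a partition $C_v$ of $[n]$. The law of $(C_1,C_2)$ is called clustering with independence centering, or $\mathrm{CLIC}(\rho,\gamma_1,\gamma_2)$.

Theorem 2 of Dombowsky and Dunson (2025) gives this law in closed form. Their proof adapts Camerlenghi et al. (2018). It writes the mixed moments of $P$ on small rectangles as integrals of derivatives of a Laplace transform, and expands those derivatives. It then takes the moment measures of $Q_v$ from James et al. (2009), shrinks the rectangles, and evaluates the remaining integral by a further result of Camerlenghi et al. (2018).

The literature on a single view suggests two shorter routes, although we have not seen either written out for the PCDP. The first uses the latent table partition of the Chinese restaurant franchise (Teh et al., 2006; Bassetti et al., 2020). The closest calculation to ours is of this kind and is due to Bassetti and Ladelli (2019, Proposition 3 and Corollary 4). It takes the law of the latent partition as given, which for the DP is the formula of Ewens (1972). It sums that law over all refinements of the observed partition, sorts the refinements by block sizes, and applies a Bell polynomial identity to obtain Stirling numbers. The second route conditions on the atoms and weights of the base measure and expands a Dirichlet-multinomial probability, as in the Gibbs samplers of Teh et al. (2006) and Dombowsky and Dunson (2025, Section 4). Completing it requires the discreteness of $Q_v$, infinite sums over tuples of distinct atoms, and the Ewens formula to evaluate their expectations.

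The proof given here needs none of these steps. We keep track of individual acts of copying instead of tables. These acts are independent, so one elementary count yields every factor in the formula, at both levels of the hierarchy. The Ewens formula, which the two routes above take as an input, is a special case of that count.

The ingredients are classical. The urn is that of Blackwell and MacQueen (1973). Its record of copying is the genealogy of Hoppe's urn (Hoppe, 1984; Leckey and Neininger, 2013), and is equivalent to the Dubins–Pitman construction of a random permutation (Aldous, 1985). It appears as customer links in Blei and Frazier (2011), and in a hierarchical form in Yang et al. (2015). Stirling number formulas for table counts go back to Antoniak (1974); see also Teh et al. (2006), Chen et al. (2011) and Buntine and Hutter (2012). Feeding one urn from another is the franchise idea. Dombowsky and Dunson use it for their predictive rule, and they interpret their formula through latent root partitions after deriving it. Our contribution is to combine these ideas into a direct proof of that formula.

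Section 2 introduces links and the count. Section 3 states the joint partition law and its consequences, and Section 4 discusses extensions. Complete proofs are in Appendix A.

## 2 Links for Product Centered Dirichlet Processes

### 2.1 Setting

The concentration parameters $\rho,\gamma_1,\gamma_2$ are arbitrary positive numbers. As in the original result, $H_v$ is a non-atomic probability measure on $(\Theta_v,\mathcal S_v)$. Of the spaces we ask only that ties be events, meaning that the diagonal of $\Theta_v\times\Theta_v$ is measurable. This holds for the Borel algebra of any separable metric space. By Fubini's theorem, independent draws from $H_v$ are almost surely distinct.

The rising factorial and the unsigned Stirling numbers of the first kind are defined by

$$
(x)^{(m)}=x(x+1)\cdots(x+m-1)=\sum_{f\ge 0}|s(m,f)|\,x^f .\tag{2}
$$

In particular, $|s(0,0)|=1$, and $|s(m,1)|=(m-1)!$ for $m\geq1$.

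### 2.2 Random Links

Write $\boldsymbol A=(A_1,\dots,A_m)\sim\mathrm{Links}(\alpha)$ if the $A_i$ are independent and

$$
\Pr(A_i=0)=\frac{\alpha}{\alpha+i-1},\qquad \Pr(A_i=j)=\frac{1}{\alpha+i-1}\quad\text{for }1\le j<i.\tag{3}
$$

We call $i$ a *root* if $A_i=0$. Otherwise, $i$ *links to* the earlier index $A_i$. Following the links from any index leads to a unique root.

Given inputs $\boldsymbol Z=(Z_1,\dots,Z_m)$, let $\boldsymbol Z[\boldsymbol A]$ be the sequence in which the $h$th root receives the value $Z_h$ and every other index copies the value of the index it links to. For example, $\boldsymbol A=(0,1,0,2,3)$ gives $\boldsymbol Z[\boldsymbol A]=(Z_1,Z_1,Z_2,Z_1,Z_2)$. In this notation, the urn of Blackwell and MacQueen (1973) reads as follows.

**Proposition 1.** Let $G$ be any probability measure, with or without atoms. If $\boldsymbol Z$ is i.i.d. from $G$ and $\boldsymbol A\sim\mathrm{Links}(\alpha)$ is independent of $\boldsymbol Z$, then $\boldsymbol Z[\boldsymbol A]$ has the law of a $\mathrm{DP}(\alpha,G)$ sample.

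Now let $B_1,\dots,B_K$ be disjoint sets, possibly empty, with union $[m]$. We say that $\boldsymbol A$ *respects* these sets if no link joins two different sets. The following is the only count we need.

**Proposition 2.** Let $\boldsymbol A\sim\mathrm{Links}(\alpha)$ have length $m$. The probability that $\boldsymbol A$ respects $B_1,\dots,B_K$ and has exactly $f_k$ roots in $B_k$ for each $k$ is

$$
\frac{\alpha^{f_1+\cdots+f_K}}{(\alpha)^{(m)}}\prod_{k=1}^K \big|s(|B_k|,f_k)\big|.\tag{4}
$$

### 2.3 Representation of the PCDP

Model (1) contains three Dirichlet processes, and we replace each by a sequence of links. Take five independent sequences of length $n$: links $\boldsymbol A\sim\mathrm{Links}(\rho)$ and, for $v=1,2$, links $\boldsymbol A^v\sim\mathrm{Links}(\gamma_v)$ and inputs $\boldsymbol W_v$ that are i.i.d. from $H_v$. Set

$$
\boldsymbol Z_v=\boldsymbol W_v[\boldsymbol A^v],\qquad (\theta_{v1},\dots,\theta_{vn})=\boldsymbol Z_v[\boldsymbol A],\qquad v=1,2.\tag{5}
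$$

**Proposition 3.** The sequence $\theta_1,\dots,\theta_n$ has the same law under (5) as under (1).

All dependence between the views thus comes from the shared links $\boldsymbol A$. From here on we work with (5).

## 3 The CLIC Partition Distribution

Fix partitions $C_v=(C_{v1},\dots,C_{vK_v})$ of $[n]$ for $v=1,2$. Their *cells* are the sets $D_{kl}=C_{1k}\cap C_{2l}$, with sizes $n_{kl}$. Let $\mathcal R$ be the set of integer tables $\boldsymbol r=(r_{kl})$ with $1\le r_{kl}\le n_{kl}$ on nonempty cells and $r_{kl}=0$ on empty cells. The total and the margins of such a table are

$$
r=\sum_{k,l}r_{kl},\qquad t_{1k}=\sum_l r_{kl},\qquad t_{2l}=\sum_k r_{kl}.
$$

**Theorem 1** (Dombowsky and Dunson, 2025, Theorem 2)**.** The $\mathrm{CLIC}(\rho,\gamma_1,\gamma_2)$ probability of $(C_1,C_2)$ is

$$
\pi(C_1,C_2\mid\rho,\gamma_1,\gamma_2)=\frac{\gamma_1^{K_1}\gamma_2^{K_2}}{(\rho)^{(n)}}\sum_{\boldsymbol r\in\mathcal R}\rho^{r}\left\{\prod_{v=1}^2\frac{\prod_{k=1}^{K_v}(t_{vk}-1)!}{(\gamma_v)^{(r)}}\right\}\prod_{k,l}|s(n_{kl},r_{kl})|.\tag{6}
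$$

The proof, in Appendix A.4, applies (4) once to each of $\boldsymbol A$, $\boldsymbol A^1$ and $\boldsymbol A^2$. The shared links must stay within cells, which gives the Stirling numbers. The links of view $v$ must then join the roots of $\boldsymbol A$ into one group per cluster of $C_v$, which gives the factorials. The proof also identifies each term: the term indexed by $\boldsymbol r$ is the probability that the partitions are $(C_1,C_2)$ and that $\boldsymbol A$ has $r_{kl}$ roots in each $D_{kl}$.

The other two theorems of Dombowsky and Dunson (2025) can be read off from (5). Their Theorem 1 is a predictive rule. Since it involves root counts, which the observed values do not determine, we include the past links in the conditioning. Their Theorem 3 gives the expectation $\tau_{12}$ of the Rand index, the fraction of pairs of objects that are together in both partitions or apart in both.

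**Proposition 4.**

1. Let $r$ be the number of roots of $\boldsymbol A$ before index $i$. Then
$$
\theta_i\mid(\theta_j,A_j)_{j<i}\ \sim\ \sum_{j<i}\frac{\delta_{\theta_j}}{\rho+i-1}+\frac{\rho}{\rho+i-1}\,M_1\times M_2,
\qquad
M_v=\frac{\gamma_vH_v+\sum_{j<i:\,A_j=0}\delta_{\theta_{vj}}}{\gamma_v+r}.
$$

2. For $n\ge2$,
$$
\tau_{12}=\frac1{\rho+1}+\frac{\rho}{\rho+1}\cdot\frac{1+\gamma_1\gamma_2}{(1+\gamma_1)(1+\gamma_2)}.
$$

Collecting equal point masses in the first statement gives the form in which the predictive rule was originally written. The second statement was originally proved by summing series of stick-breaking moments. Here it depends only on the three variables $A_2$, $A^1_2$ and $A^2_2$.

## 4 Discussion and Extensions

Nothing in the proof depends on there being two views. With $V$ views and base measure $Q_1\times\cdots\times Q_V$, the cells are $C_{1k_1}\cap\cdots\cap C_{Vk_V}$, and Proposition 2 is applied $V+1$ times. Formula (6) then holds with $V$-way tables $\boldsymbol r$, their one-way margins $t_{vk}$, and products over $v=1,\dots,V$. The case $V=1$ is the partition law of the hierarchical Dirichlet process found by Camerlenghi et al. (2018), which is also the marginal law of each $C_v$.

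The count also gives the law of the number of clusters. In (5), $K_v$ is almost surely the number of roots among the first $r$ entries of $\boldsymbol A^v$, where $r$ is the number of roots of $\boldsymbol A$. Two applications of Proposition 2 with a single set give

$$
\Pr(K_v=m)=\sum_{w=m}^n\frac{\rho^w|s(n,w)|}{(\rho)^{(n)}}\cdot\frac{\gamma_v^m|s(w,m)|}{(\gamma_v)^{(w)}},\tag{7}
$$

a special case of a known mixture formula for hierarchical processes (Bassetti et al., 2020). In the arXiv version of Dombowsky and Dunson (2025), the discussion after Theorem 2 takes $\Pr(r=w)\propto\rho^w$, omitting the factor $|s(n,w)|$. For $n=3$ and $\rho=\gamma_v=1$, those weights give $\Pr(K_v=1)=22/36$, whereas (7) gives the correct value $23/36$. Their Theorem 2 is unaffected.

## A Proofs

### A.1 Proof of Proposition 1

This result is standard, and we include the argument for completeness.

*Proof.* Let $\boldsymbol Y=\boldsymbol Z[\boldsymbol A]$. Fix a measurable partition $S_1,\dots,S_K$ and labels $k_1,\dots,k_m\in[K]$, of which $m_k$ equal $k$. Given the links and inputs used before step $i$, the link $A_i$ and the next unused input are independent, with laws (3) and $G$. So if $Y_j\in S_{k_j}$ for all $j<i$, then $Y_i\in S_{k_i}$ with conditional probability

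$$
\frac{\alpha G(S_{k_i})+\#\{j<i:k_j=k_i\}}{\alpha+i-1}.
$$

Multiplying over $i$ gives

$$
\Pr(Y_i\in S_{k_i}\text{ for all }i)=\frac{\prod_k(\alpha G(S_k))^{(m_k)}}{(\alpha)^{(m)}}=\mathbb E\prod_kF(S_k)^{m_k},\qquad F\sim\mathrm{DP}(\alpha,G),
$$

where the last equality is the moment formula of the Dirichlet distribution. The right side is the probability of the same event for a DP sample. Every measurable rectangle is a finite disjoint union of sets $S_{k_1}\times\cdots\times S_{k_m}$, for the partition generated by its sides, so the two laws agree. $\square$

### A.2 Proof of Proposition 2

*Proof.* By (3), every link sequence with $f=\sum_kf_k$ roots has the same probability $\alpha^f/(\alpha)^{(m)}$, so it remains to count the sequences in question. The $j$th smallest member of $B_k$ is either a root or links to one of the $j-1$ smaller members, whatever the other indices do. If $x$ marks roots, the choices within $B_k$ therefore have generating function $\prod_{j=1}^{|B_k|}(x+j-1)$. By (2), exactly $|s(|B_k|,f_k)|$ of them have $f_k$ roots. Multiplying over $k$ gives (4). $\square$

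### A.3 Proof of Proposition 3

*Proof.* Given $Q_1,Q_2$, Proposition 1 represents $(\theta_1,\dots,\theta_n)$ as $\boldsymbol Z[\boldsymbol A]$, where $\boldsymbol Z$ is i.i.d. from $Q_1\times Q_2$ and $\boldsymbol A\sim\mathrm{Links}(\rho)$ is independent of $(Q_1,Q_2,\boldsymbol Z)$. The coordinate sequences $\boldsymbol Z_1,\boldsymbol Z_2$ of $\boldsymbol Z$ are conditionally independent, with $\boldsymbol Z_v$ i.i.d. from $Q_v$. Since $Q_1$ and $Q_2$ are independent, $\boldsymbol Z_1$ and $\boldsymbol Z_2$ are unconditionally independent, and $\boldsymbol Z_v$ is a $\mathrm{DP}(\gamma_v,H_v)$ sample. Applying Proposition 1 to each of them gives (5). $\square$

### A.4 Proof of Theorem 1

*Proof.* Objects joined by a link of $\boldsymbol A$ are tied in both views. Hence the pair $(C_1,C_2)$ can occur only if $\boldsymbol A$ respects the cells $D_{kl}$. In that case the smallest member of each nonempty cell is a root, so the numbers $r_{kl}$ of roots in the cells form a table in $\mathcal R$. By Proposition 2, the probability that $\boldsymbol A$ respects the cells and has a given table $\boldsymbol r$ is

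$$
\frac{\rho^r}{(\rho)^{(n)}}\prod_{k,l}|s(n_{kl},r_{kl})|.\tag{8}
$$

Condition on such a value of $\boldsymbol A$, with roots $i_1<\dots<i_r$. The sets $T_{vk}=\{h\in[r]:i_h\in C_{vk}\}$ have sizes $t_{vk}\ge1$ and form a partition $T_v$ of $[r]$. In view $v$, the root $i_h$ has the value $Z_{vh}$, and every object has the value of a root in its own cell. So the ties in view $v$ give $C_v$ if and only if the ties among $Z_{v1},\dots,Z_{vr}$ give $T_v$.

The inputs $\boldsymbol W_v$ are almost surely distinct, so two entries of $\boldsymbol Z_v$ are tied exactly when the links $\boldsymbol A^v$ lead them to the same root. The ties therefore give $T_v$ if and only if $(A^v_1,\dots,A^v_r)$ respects $T_v$ and has one root in each block. By Proposition 2 with every $f_k=1$, this has probability

$$
\frac{\gamma_v^{K_v}}{(\gamma_v)^{(r)}}\prod_{k=1}^{K_v}(t_{vk}-1)!.\tag{9}
$$

Given $\boldsymbol A$, the events for $v=1,2$ are independent, and (9) depends on $\boldsymbol A$ only through $\boldsymbol r$. Multiplying (8) by the two factors (9) and summing over $\boldsymbol r\in\mathcal R$ gives (6). $\square$

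### A.5 Proof of Proposition 4

*Proof.* For the first statement, conditioning on $(\theta_j,A_j)_{j<i}$ amounts to conditioning on $(A_j)_{j<i}$ and on the first $r$ entries of $\boldsymbol Z_1$ and $\boldsymbol Z_2$, which are the values at the roots. For each $j<i$, we have $A_i=j$, and hence $\theta_i=\theta_j$, with probability $1/(\rho+i-1)$. With the remaining probability, $A_i=0$ and $\theta_i=(Z_{1,r+1},Z_{2,r+1})$. These coordinates are conditionally independent. By (3), $Z_{v,r+1}$ copies each earlier entry of $\boldsymbol Z_v$ with probability $1/(\gamma_v+r)$ and is otherwise a new draw from $H_v$, so its conditional law is $M_v$.

For the second statement, the sequence in (1) is exchangeable, so $\tau_{12}$ is the probability that the views agree on whether objects $1$ and $2$ are tied. With probability $1/(\rho+1)$ we have $A_2=1$, and the objects are tied in both views. Otherwise they are tied in view $v$ exactly when $A^v_2=1$, up to a null event. These two events are independent, with probabilities $1/(1+\gamma_v)$. The probability that both or neither occur is $(1+\gamma_1\gamma_2)/\{(1+\gamma_1)(1+\gamma_2)\}$. $\square$
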